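\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Periodic Patrols on the Line from One Random Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the periodic patrolling game with attacks of duration two, which Alpern, Lidbetter and Papadaki (2017) solved on the line by an analysis of five cases. We obtain their value, and explicit optimal strategies for both players, from one short argument. The only properties of the line that it needs are that the graph is bipartite, and that an edge can be drawn at random with each end uniformly distributed on its own side. The same solution therefore holds on every graph with these two properties. The construction also gives a brief proof of their result for $k\le n/2$ Patrollers on a line of $n$ nodes.
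\end{abstract}

\section{Introduction}

In the periodic patrolling game of Alpern et al. (2011), a Patroller repeats a closed walk of length $T$ on a graph, and an Attacker tries to spend $m$ consecutive times at some node without meeting him. The value $V$ is the probability of a meeting under best play. The main result of Alpern et al. (2017) is the solution for $m=2$ on the line graph $L_n$. For all $n,T\ge 2$, their five cases can be written as
\[
V=\min\left(\frac{1}{\lceil n/2\rceil},\ \frac{2-\varepsilon}{n}\right),
\qquad\text{where }
\varepsilon=\begin{cases}0&\text{if $T$ is even,}\\ 1/T&\text{if $T$ is odd.}\end{cases}
\]

This paper gives a simpler proof. The Attacker's half of the result is easy, and the difficulty is to match it with a patrol. Our approach is to reduce that task to a single edge. Suppose the Patroller draws an edge whose odd end is uniform on the $a$ odd nodes and whose even end is uniform on the $b$ even nodes. To guarantee $v$, he needs to guard the two ends with probabilities $av$ and $bv$. He can do so if neither exceeds $1$ and their sum does not exceed $2-\varepsilon$. But these conditions are exactly the Attacker's two bounds. So the proof never has to ask which bound is smaller, or whether $n$ is even.

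Section~\ref{sec:lit} describes the earlier proof and Section~\ref{sec:def} sets out the game. The new proof consists of Proposition~\ref{prop:edge} in Section~\ref{sec:general} and the choice of the edge in Section~\ref{sec:line}; it relies on no outside results. Section~\ref{sec:multiple} treats several Patrollers, and Section~\ref{sec:conclusions} concludes.

\section{Literature review}
\label{sec:lit}

The game, together with the uniform and independent attack strategies used below, is due to Alpern et al. (2011). Papadaki et al. (2016) solved its non-periodic form on the line.

The closest work is Alpern et al. (2017), which contains the only earlier proof of the periodic result that we know. (We refer throughout to the arXiv version.) When $n$ or $T$ is even, they use edge covers and K\"onig's theorem. When both are odd, they construct $(n+1)/2$ matchings, give each edge of each matching a direction, and bias an oscillation in that direction. They then compute the interception probabilities and choose the bias separately for $n\ge 2T-1$ and for $n\le 2T-1$.

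We keep their upper bounds and their idea of an oscillation with one randomly placed pause. For odd $T$, the strategy we arrive at on the line is in fact one of theirs. Our contribution is the reduction to one edge, which replaces the covers, the directed matchings and the separate verifications. Their other result, for even $T$ on arbitrary graphs, already has a proof of a few lines, and we neither use nor revisit it.

Our sampling devices are standard. Generating two random variables from one uniform number is the quantile coupling, or the north-west corner rule of transportation problems. The existence of a random edge with uniform ends is a form of the normalized matching property of Graham and Harper (1969); see Chan (2025) for a discussion of that property. The equally spaced points of Section~\ref{sec:multiple} are systematic sampling, as in Madow (1949).

\section{Formal Definition of the Game}
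\label{sec:def}

Fix a graph $Q$ with $n\ge2$ nodes and a period $T\ge2$, and let $\varepsilon$ be as above. Times are integers modulo $T$. A \emph{patrol} $w$ specifies a node $w(t)$ for each time $t$, with $w(t+1)$ equal or adjacent to $w(t)$. If $w(t+1)=w(t)$, we say that it \emph{pauses} at time $t$. An \emph{attack} is one of the $nT$ pairs $(i,t)$ of a node and a starting time, and $w$ \emph{intercepts} it if $i\in\{w(t),w(t+1)\}$. The Patroller randomizes over patrols to maximize the probability of interception, and the Attacker independently randomizes over attacks to minimize it. We write $V$ for the value of this finite zero-sum game.

\section{Bipartite Graphs}
\label{sec:general}

Let $Q$ be bipartite, with sides $A$ and $B$ of sizes $a\ge b\ge1$, so that $n=a+b$. Call a random edge $XY$ \emph{balanced} if $X$ is uniform on $A$ and $Y$ is uniform on $B$. In the \emph{independent} strategy the Attacker starts at time $0$ at a uniformly chosen node of $A$. In the \emph{uniform} strategy he gives all $nT$ attacks the same probability.

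\begin{proposition}
\label{prop:edge}
If the bipartite graph $Q$ has a balanced random edge, then $V$ equals
\[
v=\min\left(\frac1a,\ \frac{2-\varepsilon}{n}\right).
\]
The independent strategy is optimal when the first term attains the minimum, and the uniform strategy when the second does. It is optimal for the Patroller to draw a balanced edge $XY$ and alternate between its ends. If $T$ is odd he pauses once, at a uniformly random time, doing so at $X$ with probability $p=(1-bv)/(2-nv)$ and otherwise at $Y$. The edge, the time and the end are chosen independently.
\end{proposition}

\begin{proof}
\emph{The Attacker.} The set $\{w(0),w(1)\}$ contains at most one node of $A$, so the independent strategy gives $V\le 1/a$. A patrol with $s$ pauses intercepts exactly $2T-s$ attacks. It changes sides $T-s$ times, and this number is even, so $s\ge1$ if $T$ is odd. Hence the uniform strategy gives $V\le(2-\varepsilon)/n$.

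\emph{The Patroller.} If $T$ is even, alternation intercepts every attack at $X$ or $Y$, and each node is one of these with probability at least $1/a\ge v$.

If $T$ is odd, the walk makes an even number $T-1$ of moves, so it closes up. It misses only one attack on its edge, namely the one at the other end during the pause. Thus a given attack in $A$, or in $B$, is intercepted with probability
\begin{equation}
\frac{1-(1-p)\varepsilon}{a},\qquad\text{or}\qquad\frac{1-p\varepsilon}{b},
\label{eq:two}
\end{equation}
respectively. By the definition of $v$, the numbers $1-av$ and $1-bv$ are nonnegative, and their sum $2-nv$ is at least $\varepsilon>0$. Their shares of this sum are $1-p$ and $p$. Hence $0\le p\le1$ and
\[
(1-p)\varepsilon\le 1-av,\qquad p\varepsilon\le 1-bv,
\]
which says that both probabilities in (\ref{eq:two}) are at least $v$.
\end{proof}

For example, a uniformly chosen edge is balanced whenever the degree is constant and positive on each side. So the proposition applies to stars, complete bipartite graphs, even cycles and hypercubes.

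\section{The Line Graph}
\label{sec:line}

The line $L_n$ has nodes $1,\dots,n$ and edges $(i,i+1)$. Its sides are the $a=\lceil n/2\rceil$ odd nodes and the $b=\lfloor n/2\rfloor$ even nodes.

\subsection{Solution for all $n$ and $T$}

\begin{theorem}[Alpern et al., 2017]
\label{thm:line}
For all $n,T\ge2$, the game on $L_n$ with attack duration two has value
\[
V=\min\left(\frac{1}{\lceil n/2\rceil},\ \frac{2-\varepsilon}{n}\right).
\]
The strategies of Proposition~\ref{prop:edge} are optimal, with the edge given by
\begin{equation}
X=2\lceil aU\rceil-1,\qquad Y=2\lceil bU\rceil,\qquad U\text{ uniform on }(0,1].
\label{eq:edge}
\end{equation}
\end{theorem}

\begin{proof}
The node $X$ is uniform on the odd nodes and $Y$ is uniform on the even nodes. Since $0\le aU-bU\le1$, the difference $\lceil aU\rceil-\lceil bU\rceil$ is $0$ or $1$, so $X-Y=\pm1$. Thus $XY$ is a balanced random edge, and Proposition~\ref{prop:edge} applies.
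\end{proof}

To illustrate, take $n=7$ and $T=3$, so that $v=\min(1/4,5/21)=5/21$. Rule (\ref{eq:edge}) draws a random vertical line through Figure~\ref{fig:rows} and takes the two nodes that it meets. The edges $(1,2),\dots,(6,7)$ receive probabilities in the ratio $3:1:2:2:1:3$. Here $1-av=1/21$ and $1-bv=6/21$, so the pause is at the odd end with probability $6/7$. This recovers the strategy in Table~2 of Alpern et al. (2017).

\begin{figure}[H]
\centering
\begin{tabular}{l}
\framebox[3cm]{1}\framebox[3cm]{3}\framebox[3cm]{5}\framebox[3cm]{7}\\
\framebox[4cm]{2}\framebox[4cm]{4}\framebox[4cm]{6}
\end{tabular}
\caption{The interval $(0,1]$ cut into equal cells for the odd nodes of $L_7$, and again for the even nodes.}
\label{fig:rows}
\end{figure}

\subsection{Recovering the five cases}

The original cases appear when the minimum is evaluated, as in Table~\ref{tab:cases}. The boundary between the last two arises because $2/(n+1)\le(2T-1)/(nT)$ is equivalent to $n\le2T-1$.

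\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|c|c|c|}
\hline
Case & Description & Value & $p$ & Attacker strategy\\ \hline
1 & $T,n$ even & $\frac2n$ & no pause & independent\\
2 & $T$ even, $n$ odd & $\frac2{n+1}$ & no pause & independent\\
3 & $T$ odd, $n$ even & $\frac{2T-1}{nT}$ & $\frac12$ & uniform\\
4 & $T,n$ odd, $n\ge2T-1$ & $\frac{2T-1}{nT}$ & $\frac{2T+n-1}{2n}$ & uniform\\
5 & $T,n$ odd, $n\le2T-1$ & $\frac2{n+1}$ & $1$ & independent\\ \hline
\end{tabular}
\caption{Theorem~\ref{thm:line} written out case by case.}
\label{tab:cases}
\end{table}

The two further optimal strategies listed by Alpern et al. (2017) can be read off as well. In case 2, alternating on a random one of $a$ edges that cover the nodes guarantees $1/a$. In case 4 with $n>2T-1$, cut the line after node $2T-1$. By cases 3 and 4, each piece has value $(2-\varepsilon)/r$, where $r$ is its number of nodes. Patrolling it optimally with probability $r/n$ guarantees $(2-\varepsilon)/n$.

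\section{Multiple Patrollers}
\label{sec:multiple}

Now let $k$ Patrollers choose their patrols jointly, and win if any of them intercepts the attack. Alpern et al. (2017) state the following result and explain it on an example. Rule (\ref{eq:edge}) proves it in all five cases together.

\begin{theorem}
For $1\le k\le n/2$, the game on $L_n$ with $k$ Patrollers and attack duration two has value $kV$, where $V$ is given by Theorem~\ref{thm:line}.
\end{theorem}

\begin{proof}
An optimal attack against one Patroller holds each of the $k$ to probability $V$, and so holds the team to $kV$. Conversely, let Patroller $j$ play as in Theorem~\ref{thm:line}, using the point $U+j/k$, reduced modulo $1$ into $(0,1]$, in place of $U$. Each point is uniform, so each Patroller intercepts a given attack with probability at least $V$. The points are at least $1/k\ge1/b\ge1/a$ apart, so no two lie in the same half-open cell of length $1/a$ or $1/b$. No two Patrollers therefore share a node, and their interception probabilities add.
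\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For attacks of duration two, the periodic game on the line comes down to guarding the two ends of one balanced random edge. An odd period costs the Patroller one attack on that edge, and he shares this loss between the ends in proportion to what each can spare. The argument does not address longer attacks, where a patrol can reach more than two nodes while an attack is in progress.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Alpern, S., Lidbetter, T. and Papadaki, K. (2017). Periodic patrols on the line and other networks. arXiv:1705.10399.
\item Alpern, S., Morton, A. and Papadaki, K. (2011). Patrolling games. \emph{Operations Research} 59(5), 1246--1257.
\item Chan, S. H. (2025). Normalized matching property for competing urn models. arXiv:2509.06273.
\item Graham, R. L. and Harper, L. H. (1969). Some results on matching in bipartite graphs. \emph{SIAM Journal on Applied Mathematics} 17, 1017--1022.
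\item Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20, 333--354.
\item Papadaki, K., Alpern, S., Lidbetter, T. and Morton, A. (2016). Patrolling a border. \emph{Operations Research} 64(6), 1256--1269.
\end{list}

\end{document}
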